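\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\magn}{\mathsf{Mag}}
\newcommand{\magnp}{\mathsf{Mag}_{+}}
\newcommand{\wg}{\mathsf{wg}}
\newcommand{\wgp}{\mathsf{wg}_{+}}
\newcommand{\cp}{\mathsf{cap}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rmk}[defn]{Remark}

\begin{document}

\title[Capacity and sharp stability of weightings]{Capacity and sharp stability of weightings for invariants of periodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighting of a compact set is a distribution whose total mass is the magnitude of the set.
So showed that weighting is continuous in Hausdorff distance wherever magnitude is, and that its analogue for maximum diversity is $\frac12$-H\"older continuous.
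This article gives an unconditional estimate in Euclidean space: a perturbation of size $r$ changes magnitude, and every smooth integral of the weighting, by at most a constant times the Riesz $1$-capacity of the set at resolution $r$.
Hence magnitude and weighting are continuous at every compact set of $\sigma$-finite length.
The estimate is sharp at all small scales for every compact subset of a hyperplane, once a suitable point is adjoined.
As an application, weighting integrals of a Lipschitz periodic signal are stable under noise, with error $O(1/\log(1/\eta))$, where $\eta$ is the noise level plus the sampling step.
For maximum diversity, the known rate $O(\sqrt\eta)$ improves to $O(\sqrt{\eta/\log(1/\eta)})$, and to $O(\eta)$ if the delay curve is smoothly embedded.
Examples show that all three rates are optimal in their classes.
\end{abstract}

\maketitle

\section{Introduction}
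\label{sec:intro}

Magnitude \cite{Leinster2013} measures the effective number of points of a metric space, and the weighting records how this number is shared among the points.
Allowing only nonnegative weights leads to maximum diversity \cite{Meckes2013} and to the maximum diversity weighting, also called m.d.\ weighting or diversifier \cite{So2025}.
These quantities are useful for data only if they tolerate small errors in the data.

How much can a small error change them?
Magnitude is nowhere continuous on the Gromov--Hausdorff space of finite metric spaces \cite{KRY2025}; see \cite{So2025b,Yoshinaga2026} for further work in that topology.
More is true inside a fixed normed space.
Magnitude is continuous on Euclidean convex bodies \cite{LeinsterMeckes2017} and is locally Lipschitz on compact subsets of the line \cite{KL2025}.
Continuity at finite sets was recently proved in $\ell_1^N$ by Kali\v{s}nik and Le\v{s}nik \cite{KL2026}, and in all finite-dimensional positive definite normed spaces by Pendyala \cite[Theorem 5.1]{Pendyala2026}.
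At general compact sets it fails, both in Euclidean space \cite[Example 2.3]{GGL} and in $\ell_1^3$ \cite[Theorem 5.2]{Pendyala2026}.

The closest earlier work is that of So \cite{So2025}, who proved that weighting is continuous at a set \emph{provided that} magnitude is, and that m.d.\ weighting is $\frac12$-H\"older continuous.
So then integrated test functions against the two weightings of the time-delay embedding of a periodic signal.
For samples with noise bound $\delta$ and frequency $f$, the m.d.\ weighting integral was shown to converge at the rate $O(\sqrt\eta)$, where $\eta=\delta+f^{-1}$.
The weighting integral is cheaper to compute and did equally well in the experiments, but its convergence was proved only for $\delta=0$, and with no rate.
The obstacle is that the embedded signal is a closed curve, to which none of the above results on magnitude applies when the embedding dimension is at least two.

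The present article removes this obstacle and determines the rates.
\begin{itemize}
\item For arbitrary compact sets $A,B$ in a ball of $\bR^d$ with $d_H(A,B)\le r$, we prove
\[
|\magn(A)-\magn(B)|+\|\wg(A)-\wg(B)\|_{\cW}^2\le C\,\cp_r(A),
\]
where $\cp_r$ is the capacity for the kernel $1/(|x-y|+r)$ (Proposition \ref{prop:main}).
In particular, both quantities are continuous at every rectifiable curve.
Proposition \ref{prop:converse} gives a matching lower bound.
\item Smooth integrals of the m.d.\ weighting obey a bound better than $\sqrt r$ at every set of zero capacity (Proposition \ref{prop:md}).
\item For Lipschitz periodic signals with noise, the weighting integral converges at the rate $1/\log(1/\eta)$ and the m.d.\ weighting integral at the rate $\sqrt{\eta/\log(1/\eta)}$.
The latter becomes $\eta$ for embedded $C^2$ curves.
None of these rates can be improved (Propositions \ref{prop:ts-w}--\ref{prop:sharp}).
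\end{itemize}

Section \ref{sec:background} collects the facts we use about weightings and capacity.
Section \ref{sec:continuity} proves the estimates for general compact sets.
Section \ref{sec:application} states their consequences for time series, whose proofs are in the appendices.
The recurring notation is listed in Table \ref{tab:symbols}.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
symbol & name & reference\\ \hline\hline
$\cW$, $\cH$, $Z$ & weighting space, its dual, potential map & Section \ref{subsec:space}\\ \hline
$P_A$ & orthogonal projection onto $\cW_A$ & Section \ref{subsec:space}\\ \hline
$\magn$, $\wg$ & magnitude, weighting & equation \eqref{eq:wg}\\ \hline
$\magnp$, $\wgp$ & maximum diversity, m.d.\ weighting & Proposition \ref{prop:so}\\ \hline
$\cp_r$ & capacity at resolution $r$ & Definition \ref{def:cap}\\ \hline
$N(A,t)$ & covering number & Definition \ref{def:cap}\\ \hline
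\end{tabular}
\caption{Notation.}
\label{tab:symbols}
\end{table}

\section{Background on magnitude and capacity}
\label{sec:background}

We work in Euclidean space $\bR^d$, and compact sets are nonempty.
The closed $r$-neighborhood of $A$ is $A^r$, so the Hausdorff distance satisfies $d_H(A,B)\le r$ exactly when $A\subset B^r$ and $B\subset A^r$.
We write $\cC_R$ for the collection of compact subsets of $\{|x|\le R\}$.
Positive constants $c,C$ may change from line to line, and $C_d$ depends only on $d$.

\subsection{Weighting space}
\label{subsec:space}

We use the framework of Meckes \cite{Meckes2015}.
The space $\cW$ is the completion of the finitely supported signed measures on $\bR^d$ under the inner product $\langle\delta_x,\delta_y\rangle_{\cW}=e^{-|x-y|}$.
The formula $Zw(x)=\langle w,\delta_x\rangle_{\cW}$ defines an isometry from $\cW$ onto the reproducing kernel Hilbert space $\cH$ of $e^{-|x-y|}$.
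The pairing $\langle w,h\rangle=\langle Zw,h\rangle_{\cH}$ extends integration of $h\in\cH$ against a measure $w$.
A finite signed Borel measure $\sigma$ is identified with the Bochner integral $\int\delta_y\,d\sigma(y)\in\cW$, and $\|\sigma\|_{\TV}$ is its total variation.

The Fourier transform of $e^{-|x|}$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$.
Consequently $\cH$ is the Sobolev space $H^{(d+1)/2}(\bR^d)$, whose elements are continuous and vanish at infinity.
If $d=2m-1$ is odd, then
\begin{equation}\label{eq:sobolev}
C_d^{-1}\|u\|_{\cH}^2\le\sum_{|\alpha|\le m}\|\partial^\alpha u\|_{L^2}^2\le C_d\|u\|_{\cH}^2.
\end{equation}
The weighting space of $\bR^d$ sits isometrically in that of $\bR^{d+1}$, which will let us assume that $d$ is odd when convenient.

The same Fourier transform shows that every function in $C_c^\infty(\bR^d)$ equals $Z\sigma$ for a measure $\sigma$ with Schwartz density.
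Given $R$ and a smooth function $\varphi$, we may therefore fix a finite signed measure $\sigma_\varphi$ such that
\[
Z\sigma_\varphi=\varphi\quad\text{on }\{|x|\le R\}.
\]
For a compact set $A$, let $\cW_A$ be the closed span of $\{\delta_a:a\in A\}$ and $P_A$ the orthogonal projection onto it.
Thus $P_Aw$ is the only element of $\cW_A$ whose potential agrees with $Zw$ on $A$.
If $A\in\cC_R$ and $w\in\cW_A$, the integral of $\varphi$ against $w$ is $\langle w,\varphi\rangle:=\langle w,\sigma_\varphi\rangle_{\cW}$; it depends only on $\varphi|_A$.
The \textbf{weighting} and the \textbf{magnitude} of $A\in\cC_R$ are
\begin{equation}\label{eq:wg}
\wg(A)=P_A\sigma_1,\qquad \magn(A)=\|\wg(A)\|_{\cW}^2=\langle\wg(A),1\rangle.
\end{equation}

The \textbf{maximum diversity} $\magnp(A)$ is the reciprocal of the minimum of $\|\mu\|_{\cW}^2$ over probability measures $\mu$ on $A$.
The \textbf{m.d.\ weighting} $\wgp(A)$ is $\magnp(A)$ times the minimizer.

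\begin{prop}[{\cite[Section 3.2]{So2025}}]\label{prop:so}
The potential $Z\wgp(A)$ is at least $1$ on $A$ and equals $1$ on the support of $\wgp(A)$.
For compact sets $A$ and $B$,
\begin{equation}\label{eq:so}
\|\wgp(A)-\wgp(B)\|_{\cW}\le4\sqrt2\,\magnp(A\cup B)\,d_H(A,B)^{1/2}.
\end{equation}
\end{prop}

For $A\in\cC_R$ we have $1\le\magnp(A)\le e^{2R}$, so $Z\wgp(A)$ is $e^{2R}$-Lipschitz.

\subsection{Capacity}

\begin{defn}\label{def:cap}
For a compact set $A$ and $r\ge0$, put
\[
I_r(\mu)=\iint\frac{d\mu(x)\,d\mu(y)}{|x-y|+r},\qquad \cp_r(A)=\frac1{\inf_\mu I_r(\mu)},
\]
where $\mu$ ranges over probability measures on $A$.
Let $N(A,t)$ be the least number of sets of diameter at most $t$ that cover $A$.
\end{defn}

The quantity $\cp_r(A)$ increases with $A$ and with $r$, and $\cp_0$ is the classical Riesz $1$-capacity.
The following properties are standard in potential theory; we include the short proofs.

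\begin{lem}\label{lem:cap}
Let $A,B$ be compact and $r>0$.
\begin{enumerate}
\item $\cp_r(A)\to\cp_0(A)$ as $r\to0$. If $A$ has $\sigma$-finite length (one-dimensional Hausdorff measure), then $\cp_0(A)=0$.
\item If $B\subset A^r$, then $\cp_r(B)\le3\,\cp_r(A)$.
\item $r\le\cp_r(A)\le2rN(A,r)$. If $N(A,t)\le\Lambda/t$ for $0<t\le1$, then $\cp_r(A)\le4\Lambda/\log(1/r)$ for $r<1$.
\item On each finite set $F$ there is a nonnegative measure $\mu$ of mass $\cp_r(F)$ such that
\begin{equation}\label{eq:U}
U(x)=\int\frac{d\mu(a)}{|x-a|+r}
\end{equation}
satisfies $U\le2$ on $\bR^d$ and $U\ge\frac13$ on $F^{2r}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\mu$ be a weak limit of minimizers of $I_r$ along a sequence $r\to0$.
For each $\rho>0$ we have $I_\rho(\mu)\le\lim_{r\to0}1/\cp_r(A)$.
Letting $\rho\to0$ gives $\cp_0(A)\ge\lim_{r\to0}\cp_r(A)$, and the reverse inequality is monotonicity.
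Compact sets of finite length have $\cp_0=0$ \cite[Theorem 8.7]{Mattila}.
A probability measure on a set of $\sigma$-finite length charges such a set, so it has $I_0=\infty$.

(2) A Borel map $\pi:B\to A$ moving points by at most $r$ satisfies $|x-y|+r\le3(|\pi x-\pi y|+r)$. Hence $I_r(\pi_*\mu)\le3I_r(\mu)$.

(3) The lower bound follows from $I_r\le1/r$.
By Cauchy--Schwarz, $\mu\otimes\mu$ gives mass at least $1/N(A,t)$ to $\{|x-y|\le t\}$. Hence
\[
I_r(\mu)\ge\int_r^\infty\frac{dt}{(t+r)^2N(A,t)},
\]
which yields both upper bounds.

(4) Let $\nu$ minimize $I_r$ on $F$ and put $\mu=\cp_r(F)\nu$.
Differentiating $I_r((1-t)\nu+t\delta_a)$ at $t=0$ gives $U\ge1$ on $F$.
As $\int U\,d\nu=1$, equality holds on the support of $\nu$.
If $x'$ is a point of this support nearest to $x$, then $|x'-a|\le2|x-a|$ for all $a$ in the support, so $U(x)\le2U(x')=2$.
If $x''\in F$ and $|x-x''|\le2r$, then $U(x)\ge U(x'')/3\ge\frac13$.
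\end{proof}

\section{Continuity estimates for weighting and m.d.\ weighting}
\label{sec:continuity}

By \eqref{eq:wg}, we must control how $P_A$ changes when $A$ is thickened.
We do this by cutting off an interpolation error with a function of the potential \eqref{eq:U}.
The resulting estimate, Lemma \ref{lem:key}, serves for both kinds of weighting.

\subsection{Weighting case}

For a finite set $F$, let $\cH^F=\{u\in\cH:u|_F=0\}$.
The first lemma is a relative of the weighted positivity inequalities of Mayboroda and Maz'ya for the polyharmonic operator \cite{MM2014}.
Here it is derived from a power series for the kernel.

\begin{lem}\label{lem:positive}
Let $r>0$, let $\mu$ be a nonnegative measure on a finite set $F$, and define $U$ by \eqref{eq:U}.
Then multiplication by $U$ is a bounded operator on $\cH^F$, and $\langle Uu,u\rangle_{\cH}\ge0$ for all $u\in\cH^F$.
\end{lem}

\begin{proof}
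Multiplication preserves zeros, so by linearity and translation it suffices to treat $F=\{0\}$ and $\mu=\delta_0$.
The reproducing kernel of $\cH^{\{0\}}$ is
\[
K(x,y)=e^{-|x-y|}-e^{-|x|-|y|},
\]
which vanishes if $x=0$ or $y=0$.
For $x,y\ne0$ put
\[
s=|x|+|y|,\qquad q=2(|x||y|+x\cdot y),
\]
so that $0\le q\le s^2$ and $|x-y|^2=s^2-q$.
We claim that $sK$ is a positive semidefinite kernel.

Let $g(t)=e^{-\sqrt t}$.
By induction, $(-1)^jg^{(j)}(s^2)=e^{-s}p_j(1/s)$, where
\[
p_0=1,\qquad p_{j+1}(z)=\tfrac z2\bigl(p_j(z)+z^2p_j'(z)\bigr).
\]
For $j\ge1$, the polynomial $p_j$ has nonnegative coefficients and no constant term.
Since $g$ is holomorphic in the right half-plane, its Taylor expansion at $s^2$ gives
\[
sK(x,y)=e^{-s}\sum_{j\ge1}\frac{q^j}{j!}\,s\,p_j(1/s)
\]
for $q<s^2$, and for $q=s^2$ by monotone convergence.
The kernels $e^{-s}$, $q$ and $1/s=\int_0^\infty e^{-t|x|}e^{-t|y|}\,dt$ are positive semidefinite, and $s\,p_j(1/s)$ is a polynomial in $1/s$ with nonnegative coefficients.
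The Schur product theorem proves the claim.

Now let $b(x)=(|x|-r)/(|x|+r)$. The kernel
\[
\bigl(1-b(x)b(y)\bigr)K(x,y)=\frac{2r\,sK(x,y)}{(|x|+r)(|y|+r)}
\]
is positive semidefinite.
Thus $K(x,\cdot)\mapsto b(x)K(x,\cdot)$ extends to a linear contraction of $\cH^{\{0\}}$, whose adjoint is multiplication by $b$.
(This is the usual multiplier criterion \cite[Chapter 5]{PR2016}.)
Since $U=(1-b)/(2r)$, the lemma follows.
\end{proof}

Because the norm in \eqref{eq:sobolev} is local, positivity implies a bound that is uniform in $r$ and $F$.

\begin{lem}\label{lem:calculus}
In Lemma \ref{lem:positive}, suppose that $d=2m-1$ and $U\le2$.
For $\Phi\in C^m[0,2]$ and $u\in\cH^F$, we have $\Phi(U)u\in\cH^F$ and
\[
\|\Phi(U)u\|_{\cH}\le C_d\|\Phi\|_{C^m}\|u\|_{\cH}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:positive}, $u_t=e^{-tU}u$ is a differentiable path in $\cH^F$ with $\frac d{dt}\|u_t\|_{\cH}^2=-2\langle Uu_t,u_t\rangle_{\cH}\le0$.
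Hence $\|u_t\|_{\cH}\le\|u\|_{\cH}$ for $t\ge0$.

The function $U$ is smooth outside the finite set $F$.
By the product and chain rules, for $|\alpha|\le m$ there are measurable functions $v_{\alpha,j}$, independent of $\Phi$, such that
\begin{equation}\label{eq:leibniz}
\partial^\alpha(\Phi(U)u)=\sum_{j=0}^m\Phi^{(j)}(U)\,v_{\alpha,j}\quad\text{a.e. on }\bR^d\setminus F
\end{equation}
for every smooth $\Phi$.
Taking $\Phi(z)=e^{-tz}$ and using $U\le2$ and \eqref{eq:sobolev}, we get
\[
\Bigl\|\sum_{j=0}^m(-t)^jv_{\alpha,j}\Bigr\|_{L^2}\le e^{2t}\|\partial^\alpha u_t\|_{L^2}\le C_d\|u\|_{\cH}\qquad(t=0,1,\dots,m).
\]
Inverting the Vandermonde matrix gives $\|v_{\alpha,j}\|_{L^2}\le C_d\|u\|_{\cH}$.

If $\Phi$ is a polynomial, then $\Phi(U)u\in\cH^F$ by Lemma \ref{lem:positive}, and \eqref{eq:leibniz} and \eqref{eq:sobolev} give the estimate.
The general case follows, since polynomials are dense in $C^m[0,2]$ and convergence in $\cH$ implies pointwise convergence.
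\end{proof}

\begin{lem}\label{lem:key}
Let $r>0$, and let $F\subset D\subset F^{2r}$ with $F$ finite and $D$ compact.
For every finite signed measure $\sigma$ on $\bR^d$,
\[
\|(P_D-P_F)\sigma\|_{\cW}\le C_d\|\sigma\|_{\TV}\sqrt{\cp_r(F)}.
\]
\end{lem}

\begin{proof}
We may assume that $d$ is odd and, by integrating over $y$, that $\sigma=\delta_y$.
Put $u=Z(\delta_y-P_F\delta_y)\in\cH^F$.
Then $\langle v,u\rangle_{\cH}=v(y)$ for every $v\in\cH^F$.
If $a\in F$ is nearest to $y$ and $\rho=|y-a|$, then
\[
u(y)=\|\delta_y-P_F\delta_y\|_{\cW}^2\le\|\delta_y-\delta_a\|_{\cW}^2\le2\rho.
\]
Take $U$ from Lemma \ref{lem:cap}(4); it satisfies $U(y)\le\cp_r(F)/(\rho+r)$.
By Lemma \ref{lem:calculus}, the functions $g=u/(1+U)$ and $v=Ug$ belong to $\cH^F$.
We have $u=v+g$, and $\langle v,g\rangle_{\cH}\ge0$ by Lemma \ref{lem:positive}. Therefore
\begin{equation}\label{eq:v}
\|v\|_{\cH}^2\le\langle v,u\rangle_{\cH}=v(y)\le U(y)u(y)\le2\,\cp_r(F).
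\end{equation}
Fix a smooth $\Phi$ on $[0,2]$ with $\Phi(z)=(1+z)/z$ for $z\ge\frac13$.
Since $U\ge\frac13$ on $D$, the function $h=\Phi(U)v\in\cH$ agrees with $u$ on $D$. Hence
\[
(P_D-P_F)\delta_y=P_DZ^{-1}u=P_DZ^{-1}h.
\]
By Lemma \ref{lem:calculus}, the norm of this element is at most $\|h\|_{\cH}\le C_d\|v\|_{\cH}$, and \eqref{eq:v} finishes the proof.
\end{proof}

We can now prove the main estimate. No regularity is required of either set.

\begin{prop}[Capacity estimate]\label{prop:main}
Let $A,B\in\cC_R$, $r>0$ and $d_H(A,B)\le r$. Then
\begin{align}
|\magn(A)-\magn(B)|+\|\wg(A)-\wg(B)\|_{\cW}^2&\le C(d,R)\,\cp_r(A),\label{eq:main1}\\
|\langle\wg(A)-\wg(B),\varphi\rangle|&\le C(d,R,\varphi)\,\cp_r(A)\label{eq:main2}
\end{align}
for every smooth $\varphi$.
\end{prop}

\begin{proof}
Let $D=A\cup B$, and consider the orthogonal projections $Q_A=P_D-P_A$ and $Q_B=P_D-P_B$.
Choose a finite $F\subset A$ with $A\subset F^r$.
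Then $D\subset F^{2r}$ and $\cW_F\subset\cW_A\subset\cW_D$, so Lemma \ref{lem:key} gives
\[
\|Q_A\sigma\|_{\cW}\le\|(P_D-P_F)\sigma\|_{\cW}\le C_d\|\sigma\|_{\TV}\sqrt{\cp_r(A)}.
\]
The same bound holds for $Q_B$, by symmetry and Lemma \ref{lem:cap}(2). Now
\begin{align*}
\wg(A)-\wg(B)&=Q_B\sigma_1-Q_A\sigma_1,\\
\langle\wg(A)-\wg(B),\varphi\rangle&=\langle Q_B\sigma_1,Q_B\sigma_\varphi\rangle_{\cW}-\langle Q_A\sigma_1,Q_A\sigma_\varphi\rangle_{\cW}.
\end{align*}
The first identity gives the norm estimate and the second gives \eqref{eq:main2}.
The estimate for magnitude is the case $\varphi=1$.
\end{proof}

Lemma \ref{lem:cap}(1) now gives the following.

\begin{cor}\label{cor:continuity}
Magnitude and weighting, as functions on all compact subsets of $\bR^d$, are continuous at every $A$ with $\cp_0(A)=0$.
This includes every compact set of $\sigma$-finite length.
\end{cor}

\begin{rmk}
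Smooth truncation of capacitary potentials is a classical device, used for instance in spectral synthesis for Sobolev spaces \cite{AdamsHedberg}.
That theory also explains which capacity to expect: gradients of functions in $\cH$ lie in $H^{(d-1)/2}$, whose exceptional sets, for $d\ge2$, are those with $\cp_0=0$.
We use no synthesis theorem here.
\end{rmk}

The next proposition shows that capacity is the right quantity.
Its hypothesis is no restriction on the isometry type of $A$, since $\bR^{d-1}$ is a hyperplane of $\bR^d$.

\begin{prop}\label{prop:converse}
Let $A$ be a compact subset of a hyperplane of $\bR^d$.
There are a point $p$ and constants $c,C>0$ such that $X=A\cup\{p\}$ satisfies
\[
c\,\cp_r(X)\le\magn(X^r)-\magn(X)=\|\wg(X^r)-\wg(X)\|_{\cW}^2\le C\,\cp_r(X)
\]
for all $0<r\le1$.
Each of magnitude and weighting is continuous at $X$ if and only if $\cp_0(A)=0$.
\end{prop}

\begin{proof}
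The equality, already noted in \cite{So2025}, is Pythagoras' theorem in \eqref{eq:wg}. The upper bound is \eqref{eq:main1}.

Let the hyperplane be $e^\perp$, with $|e|=1$.
Since $Z\wg(A)$ vanishes at infinity, we can choose $p=He$ with $H\ge2$ and $Z\wg(A)(p)\ne1$.
Write $\wg(X)=w+\alpha\delta_p$ with $w\in\cW_A$.
Then $\alpha\ne0$, for otherwise $w=\wg(A)$ and $Zw(p)=1$.

Let $\mu$ minimize $I_r$ on $A$, let $\mu_\pm$ be its translates by $\pm re$, and put $\sigma=\mu_+-\mu_-$.
Writing $\rho=|x-y|$, we have
\[
\|\sigma\|_{\cW}^2=2\iint\bigl(e^{-\rho}-e^{-\sqrt{\rho^2+4r^2}}\bigr)\,d\mu(x)\,d\mu(y)\le8r^2I_r(\mu)=\frac{8r^2}{\cp_r(A)}.
\]
The measure $\sigma$ is orthogonal to $\wg(X^r)$, because it is supported in $X^r$ and has mass zero.
It is orthogonal to $w$, because $Zw$ is invariant under reflection in $e^\perp$.
The derivative of $t\mapsto e^{-|x+te-p|}$ has a positive lower bound for $x\in A$ and $|t|\le1$. Thus
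\[
|\langle\wg(X^r)-\wg(X),\sigma\rangle_{\cW}|=|\alpha\,Z\sigma(p)|\ge cr,
\]
and Cauchy--Schwarz gives $\|\wg(X^r)-\wg(X)\|_{\cW}^2\ge c\,\cp_r(A)$.

Finally, a probability measure on $X$ with mass $t$ at $p$ has
\[
I_r\ge\frac{(1-t)^2}{\cp_r(A)}+\frac{t^2}r\ge\frac1{\cp_r(A)+r}.
\]
Hence $\cp_r(A)\le\cp_r(X)\le2\,\cp_r(A)$.
This proves the lower bound, and the last assertion follows from Lemma \ref{lem:cap}(1) and Corollary \ref{cor:continuity}.
\end{proof}

\subsection{Diversifier case}

The exponent $\frac12$ in \eqref{eq:so} is attained by two singletons, so the norm estimate has the right order.
The gain comes when we integrate a smooth function.
We first join two m.d.\ weightings by a piecewise linear path, as in parametric quadratic programming \cite{Markowitz}.

\begin{lem}\label{lem:path}
Let $\mu_0,\mu_1$ be nonnegative measures on a finite set $D$, and let $\kappa>0$.
Suppose that $Z\mu_i\ge1-\kappa$ on $D$ and $Z\mu_i\le1+\kappa$ on the support of $\mu_i$, for $i=0,1$.
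Then $\mu_1-\mu_0$ is a finite convex combination $\sum_j\ell_j\nu_j$ of signed measures on $D$ such that
\[
|Z\nu_j|\le2\kappa\text{ on the support of }\nu_j,\qquad
\sum_j\ell_j\|\nu_j\|_{\cW}^2\le2\kappa\bigl(\mu_0(D)+\mu_1(D)\bigr).
\]
\end{lem}

\begin{proof}
On $D$ put $g_i=\min(Z\mu_i,1+\kappa)$ and $g_t=(1-t)g_0+tg_1$. Then $|g_1-g_0|\le2\kappa$.
The strictly convex function $\|\mu\|_{\cW}^2-2\int g_t\,d\mu$ has a unique minimizer $\mu_t$ among nonnegative measures on $D$.
It is characterized by $Z\mu_t\ge g_t$ on $D$, with equality on its support.
For $t=0,1$ it is therefore the given measure.

For $S\subset D$, let $\mu_t^S$ be the signed measure on $S$ whose potential equals $g_t$ on $S$. It is affine in $t$.
We have $\mu_t=\mu_t^S$ exactly when $\mu_t^S\ge0$ and $Z\mu_t^S\ge g_t$ on $D$.
These conditions define a closed, possibly empty, interval of parameters, and the finitely many intervals cover $[0,1]$.

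Thus $[0,1]$ splits into intervals of lengths $\ell_j$ on which $\mu_t$ has a constant derivative $\nu_j$, with $Z\nu_j=g_1-g_0$ on the support of $\nu_j$.
It follows that $\mu_1-\mu_0=\sum_j\ell_j\nu_j$ and
\[
\sum_j\ell_j\|\nu_j\|_{\cW}^2=\int(g_1-g_0)\,d(\mu_1-\mu_0)\le2\kappa\bigl(\mu_0(D)+\mu_1(D)\bigr).\qedhere
\]
\end{proof}

We also need a standard bound from kernel interpolation (compare \cite[Chapter 12]{Wendland}).

\begin{lem}\label{lem:separated}
Let $0<t\le1$, and let $S$ be a finite set with mutual distances greater than $t$.
Every signed measure $\theta$ on $S$ satisfies $\|\theta\|_{\TV}^2\le C_d\,t^{-1}\,\#S\,\|\theta\|_{\cW}^2$.
\end{lem}

\begin{proof}
Assume $d=2m-1$, and fix a smooth $\zeta$ supported in $\{|x|<\frac12\}$ with $\zeta(0)=1$.
Write $\theta=\sum_{a\in S}\theta_a\delta_a$ and put $h=\sum_a\theta_a\zeta((\cdot-a)/t)$.
The summands have disjoint supports, so \eqref{eq:sobolev} gives $\|h\|_{\cH}^2\le C_dt^{-1}\sum_a\theta_a^2$.
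Since $\sum_a\theta_a^2=\langle\theta,h\rangle\le\|\theta\|_{\cW}\|h\|_{\cH}$, we get $\sum_a\theta_a^2\le C_dt^{-1}\|\theta\|_{\cW}^2$.
Now apply Cauchy--Schwarz.
\end{proof}

\begin{prop}\label{prop:md}
Let $A,B\in\cC_R$, $r>0$ and $d_H(A,B)\le r\le2^{-J}$, where $J\ge0$ is an integer.
For every smooth $\varphi$,
\[
|\langle\wgp(A)-\wgp(B),\varphi\rangle|\le C(d,R,\varphi)\Bigl(\sqrt{r\,\cp_{2^{-J}}(A)}+r\sum_{i=0}^JN(A,2^{-i})\Bigr).
\]
In particular, for a fixed $A$ with $\cp_0(A)=0$, the left side is $o(\sqrt r)$ as $r\to0$.
\end{prop}

\begin{proof}
By \eqref{eq:so}, it suffices to prove this bound for $\langle\wgp(A')-\wgp(B'),\varphi\rangle$, where $A'\subset A$ and $B'\subset B$ are finite and $d_H(A',B')\le2r$.
By Proposition \ref{prop:so}, Lemma \ref{lem:path} applies to these two measures with $D=A'\cup B'\subset A^r$ and $\kappa=2e^{2R}r$.

Let $\nu$ be one of the resulting nonzero measures $\nu_j$, and $S$ its support.
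Choose $S_0\subset\dots\subset S_J\subset S$ so that $S_i$ is a maximal subset of $S$ with mutual distances greater than $2^{-i}$.
Then $S\subset(S_i)^{2^{-i}}$.
The set $A^r$ is covered by $N(A,2^{-i})$ sets of diameter at most $3\cdot2^{-i}$, so a volume comparison gives $\#S_i\le C_dN(A,2^{-i})$.

Put $\theta_0=P_{S_0}\sigma_\varphi$ and $\theta_i=(P_{S_i}-P_{S_{i-1}})\sigma_\varphi$ for $i\ge1$.
Each $\theta_i$ is a measure on $S_i$, and
\[
\langle\nu,\varphi\rangle=\langle\nu,P_S\sigma_\varphi\rangle_{\cW}
=\langle\nu,(P_S-P_{S_J})\sigma_\varphi\rangle_{\cW}+\sum_{i=0}^J\int Z\nu\,d\theta_i.
\]
By Lemmas \ref{lem:key} and \ref{lem:cap}(2), $\|(P_S-P_{S_J})\sigma_\varphi\|_{\cW}^2\le C\,\cp_{2^{-J}}(A)$.
By Lemmas \ref{lem:key} and \ref{lem:cap}(3), for $i\ge1$,
\[
\|\theta_i\|_{\cW}^2\le C\,\cp_{2^{-i}}(S_{i-1})\le C\,2^{-i}\,\#S_i,
\]
and the final bound is trivial for $i=0$.
Lemma \ref{lem:separated} then gives $\|\theta_i\|_{\TV}\le C\,\#S_i$.
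As $|Z\nu|\le2\kappa$ on $S$, we obtain
\[
|\langle\nu,\varphi\rangle|\le C\|\nu\|_{\cW}\sqrt{\cp_{2^{-J}}(A)}+Cr\sum_{i=0}^JN(A,2^{-i}).
\]
Average over $j$, using $\sum_j\ell_j\|\nu_j\|_{\cW}\le(\sum_j\ell_j\|\nu_j\|_{\cW}^2)^{1/2}\le C\sqrt r$.
For the last assertion, divide by $\sqrt r$, let $r\to0$, and then let $J\to\infty$.
\end{proof}

\begin{cor}\label{cor:rates}
Let $A,B\in\cC_R$ and $d_H(A,B)\le r$ with $0<r\le\frac14$.
Suppose that $N(A,t)\le\Lambda t^{-s}$ for $0<t\le1$.
The following hold with $C=C(d,R,\varphi,\Lambda,s)$.
\begin{enumerate}
\item If $0<s<1$, then
\[
|\langle\wg(A)-\wg(B),\varphi\rangle|\le Cr^{1-s},\qquad
|\langle\wgp(A)-\wgp(B),\varphi\rangle|\le Cr^{\frac1{1+s}}.
\]
\item If $s=1$, the same two quantities are at most
\[
\frac C{\log(1/r)}\qquad\text{and}\qquad C\sqrt{\frac r{\log(1/r)}},
\]
respectively.
\end{enumerate}
\end{cor}

\begin{proof}
Insert Lemma \ref{lem:cap}(3) into Propositions \ref{prop:main} and \ref{prop:md}.
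In case (1) choose $r^{1/(1+s)}\le2^{-J}<2r^{1/(1+s)}$, and in case (2) choose $\frac12r^{1/3}<2^{-J}\le r^{1/3}$.
\end{proof}

\section{Stability of invariants of periodic time series}
\label{sec:application}

\subsection{Time-delay embedding and convergence rates}

We keep the sampling model of \cite[Section 4.1]{So2025}.
Fix a dimension $d$ and a lag $\tau$.
A continuous signal $\mathbf s:\bR\to\bR$ with period $T$ determines the closed curve
\[
\gamma(t)=\bigl(\mathbf s(t),\mathbf s(t+\tau),\dots,\mathbf s(t+(d-1)\tau)\bigr),
\]
whose image is denoted by $E(\mathbf s)$.
A sample $\hat{\mathbf s}=(s_1,\dots,s_L)$ has the form
\[
s_k=\mathbf s(t^o+kf^{-1})+e_k,\qquad|e_k|\le\delta,
\]
where $t^o$ is arbitrary, $f\tau$ is an integer, and $Lf^{-1}-(d-1)\tau\ge T$.
Its embedding is the finite set
\[
E(\hat{\mathbf s})=\{(s_k,s_{k+f\tau},\dots,s_{k+(d-1)f\tau}):1\le k\le L-(d-1)f\tau\}.
\]
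For a smooth function $\varphi$, the errors of the two invariants are
\begin{align*}
\Delta(\varphi)&=|\langle\wg(E(\hat{\mathbf s}))-\wg(E(\mathbf s)),\varphi\rangle|,\\
\Delta_+(\varphi)&=|\langle\wgp(E(\hat{\mathbf s}))-\wgp(E(\mathbf s)),\varphi\rangle|.
\end{align*}
We call $\mathbf s$ \textbf{regular} if it is $C^2$, the derivative $\gamma'$ never vanishes, and $\gamma$ is injective on $\bR/T\mathbb Z$.
The estimates below hold as $\eta=\delta+f^{-1}\to0$, uniformly in $t^o$, $L$ and the errors $e_k$.
For Lipschitz signals, the constants depend only on $d$, $T$, $\varphi$, and bounds for $|\mathbf s|$ and its Lipschitz constant.

\begin{prop}[Weighting integral under noise]\label{prop:ts-w}
\leavevmode
\begin{enumerate}
\item If $\mathbf s$ is differentiable, then $\Delta(\varphi)\to0$.
\item If $\mathbf s$ is Lipschitz, then $\Delta(\varphi)=O(1/\log(1/\eta))$.
\item If $\mathbf s$ is regular and $\delta=0$, then $\Delta(\varphi)=O(f^{-2})$.
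\end{enumerate}
\end{prop}

\begin{prop}[M.d.\ weighting integral under noise]\label{prop:ts-md}
\leavevmode
\begin{enumerate}
\item If $\mathbf s$ is Lipschitz, then $\Delta_+(\varphi)=O\bigl(\sqrt{\eta/\log(1/\eta)}\bigr)$.
\item If $\mathbf s$ is regular, then $\Delta_+(\varphi)=O(\eta)$.
\end{enumerate}
\end{prop}

Both propositions are proved in Appendix \ref{sec:proofs}.

\subsection{Examples with synthetic signals}

The rate $O(\eta)$ is optimal for every regular signal.
Indeed, the constant error $e_k=\delta$ translates $E(\hat{\mathbf s})$, so for $\varphi(x)=x_1$ we get $\Delta_+(\varphi)\to\delta\,\magnp(E(\mathbf s))$ as $f\to\infty$.

A single family of examples shows that both logarithmic rates are optimal.
Take $d=3$, $\tau=2\pi/3$, $T=2\pi$, and
\begin{equation}\label{eq:example}
\mathbf s(t)=\sqrt{\tfrac23}\cos2t+\tfrac\varepsilon{\sqrt3}\cos3t,\qquad
e_k=\sqrt{\tfrac23}\,\delta\cos(t^o+kf^{-1}).
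\end{equation}

\begin{prop}[Optimality]\label{prop:sharp}
There are $c,c_1>0$ such that the following hold in \eqref{eq:example} for every sufficiently small $\delta>0$ and all sufficiently large $f$, depending on $\delta$.
\begin{enumerate}
\item If $\varepsilon=0$, then $\magn(E(\hat{\mathbf s}))-\magn(E(\mathbf s))\ge c/\log(1/\delta)$.
\item If $\varepsilon=c_1\sqrt{\delta/\log(1/\delta)}$ and $\varphi(x)=(x_1+x_2+x_3)/\sqrt3$, then
\[
\Delta_+(\varphi)\ge c\sqrt{\delta/\log(1/\delta)}.
\]
\end{enumerate}
\end{prop}

We may take $f\ge1/\delta$ here, so that $\delta\le\eta\le2\delta$.
The proof is in Appendix \ref{sec:sharp}, and its idea is as follows.
The noisy curve runs twice around a circle, along two nearby strands.
A signed measure can put large opposite weights on the strands, and this raises the magnitude.
A nonnegative measure can only move a bounded mass from one strand to the other, across a distance of order $\varepsilon$.

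\subsection{Comparison with other studies}

Table \ref{tab:comparison} compares the rates with those of \cite{So2025}.
For a finite set $A$, Proposition \ref{prop:main} gives the modulus $Cr\,\#A$, so it also contains the Euclidean case of \cite[Theorem 5.1]{Pendyala2026}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
integral & signal & \cite{So2025} & this article\\ \hline
weighting & Lipschitz, noisy & no result & $1/\log(1/\eta)$\\
weighting & regular, noiseless & $o(1)$ & $f^{-2}$\\
m.d.\ weighting & Lipschitz, noisy & $\sqrt\eta$ & $\sqrt{\eta/\log(1/\eta)}$\\
m.d.\ weighting & regular, noisy & $\sqrt\eta$ & $\eta$\\ \hline
\end{tabular}
\caption{Orders of the error bounds. In \cite{So2025} the signal is also assumed differentiable.}
\label{tab:comparison}
\end{table}

\subsection{Limitations}

The proofs use the Euclidean metric, whereas \eqref{eq:so} holds in any positive definite space.
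We have not optimized the constants in $d$ and $R$.
Zero capacity is not necessary for continuity at every individual set, as balls show \cite{LeinsterMeckes2017}.
The lower bounds concern worst-case noise.
Finally, the signal in Proposition \ref{prop:sharp}(2) varies with $\delta$, so that example settles the rate that is uniform over a Lipschitz class, not the rate for each fixed signal.

\section{Conclusion}

The sensitivity of Euclidean magnitude and weighting to Hausdorff perturbations is bounded by Riesz $1$-capacity at the scale of the perturbation.
Curves lie at the critical dimension of this capacity.
For that reason the weighting integrals of a periodic signal do converge under noise, but in the worst case only logarithmically.
The m.d.\ weighting integrals converge much faster.
Thus the two invariants, which performed alike in the experiments of \cite{So2025}, have very different worst-case guarantees.

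\appendix

\section{Proofs of the convergence rates}
\label{sec:proofs}

Write $A=E(\mathbf s)$ and $B=E(\hat{\mathbf s})$, and fix $R$ so that both belong to $\cC_R$ whenever $\delta\le1$.
The times $t^o+kf^{-1}$ that index $B$ leave gaps of at most $f^{-1}$ in $\bR/T\mathbb Z$.
Each point of $B$ is within $\sqrt d\,\delta$ of the corresponding point of $\gamma$.
Hence $d_H(A,B)\to0$ as $\eta\to0$.
If $\mathbf s$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:sampling}
d_H(A,B)\le r:=\sqrt d\,(1+\Lambda)\eta,\qquad N(A,t)\le1+\sqrt d\,\Lambda T/t.
\end{equation}
For regular signals we need one more lemma.

\begin{lem}\label{lem:curve}
Let $\mathbf s$ be regular and $\varphi$ smooth.
There is a constant $C$ such that every nonempty finite $S\subset A$ satisfies
\[
\|P_S\sigma_\varphi\|_{\TV}\le C,\qquad\sup_A|\varphi-ZP_S\sigma_\varphi|\le Ch^2,
\]
where $h$ is the greatest length of an arc of $A\setminus S$.
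\end{lem}

\begin{proof}
Reparametrize $\gamma$ by arc length, and let $\ell$ be the total length.
For $y\in A$ with $y\ne\gamma(t)$, put $\rho=|\gamma(t)-y|$ and $e=(\gamma(t)-y)/\rho$. Then
\[
M(t,y):=\partial_t^2e^{-\rho}=e^{-\rho}\Bigl((\gamma'\cdot e)^2-\gamma''\cdot e-\frac{1-(\gamma'\cdot e)^2}\rho\Bigr).
\]
Since the curve is embedded and $C^2$, we have $e=\pm\gamma'(t)+O(\rho)$ uniformly.
Thus $1-(\gamma'\cdot e)^2=O(\rho^2)$, and $\gamma''\cdot e=O(\rho)$ because $\gamma''\perp\gamma'$.
It follows that $M=1+O(\rho)$ extends continuously to $(\bR/\ell\mathbb Z)\times A$.
By Stone--Weierstrass, $M$ is uniformly within $1/(2\ell)$ of a finite sum $\sum_ka_k(t)g_k(y)$, with $a_k$ continuous and $g_k\in C_c^\infty(\bR^d)$.

Let $\theta=P_S\sigma_\varphi=\sum_i\theta_i\delta_{\gamma(t_i)}$ and $u=(Z\theta-\varphi)\circ\gamma$.
Between the nodes $t_i$ we have $u''(t)=\int M(t,y)\,d\theta(y)-(\varphi\circ\gamma)''(t)$.
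Since $|\langle\theta,g_k\rangle|\le\|\sigma_\varphi\|_{\cW}\|g_k\|_{\cH}$, this gives
\[
|u''|\le H:=C_0+\|\theta\|_{\TV}/(2\ell),
\]
with $C_0$ independent of $S$.
The function $u$ vanishes at the nodes.
By Rolle's theorem, $|u'|\le Hh_i$ and $|u|\le Hh_i^2$ on a gap of length $h_i$.

At $t_i$ the derivative $u'$ jumps by $-2\theta_i$.
Summing the absolute values of the jumps yields $\|\theta\|_{\TV}\le H\ell=C_0\ell+\frac12\|\theta\|_{\TV}$.
Hence $\|\theta\|_{\TV}\le2C_0\ell$ and $H\le2C_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ts-w}]
(1) By differentiability, the sets
\[
\{t:|\gamma(t')-\gamma(t)|\le j|t'-t|\text{ whenever }|t'-t|\le1/j\}\qquad(j=1,2,\dots)
\]
cover $\bR$, and $\gamma$ is $j$-Lipschitz on each part of the $j$th set of diameter at most $1/j$.
Thus $A$ has $\sigma$-finite length, and Corollary \ref{cor:continuity} applies.

(2) Combine \eqref{eq:sampling} with Corollary \ref{cor:rates}(2).

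(3) Here $B\subset A$, and the arcs of $A\setminus B$ have length $O(f^{-1})$.
For finite $S$ with $B\subset S\subset A$, we have
\[
\langle\wg(S)-\wg(B),\varphi\rangle
=\langle P_S\sigma_1,\sigma_\varphi-P_B\sigma_\varphi\rangle_{\cW}
=\int(\varphi-ZP_B\sigma_\varphi)\,d(P_S\sigma_1).
\]
By Lemma \ref{lem:curve}, this is $O(f^{-2})$ uniformly in $S$.
Let $S$ tend to $A$ and use Corollary \ref{cor:continuity}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ts-md}]
(1) Combine \eqref{eq:sampling} with Corollary \ref{cor:rates}(2).

(2) Let $r$ be as in \eqref{eq:sampling}, and let $\pi:B\to A$ move points by at most $r$.
Take a finite $D$ with $\pi(B)\subset D\subset A$, and put $\mu_0=\wgp(D)$ and $\mu_1=\pi_*\wgp(B)$.
The potentials of $\mu_1$ and $\wgp(B)$ differ by at most $e^{2R}r$ everywhere, and the latter is $e^{2R}$-Lipschitz.
By Proposition \ref{prop:so}, Lemma \ref{lem:path} therefore applies with $\kappa=2e^{2R}r$.
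If $S$ is the support of a nonzero $\nu_j$, then Lemma \ref{lem:curve} gives
\[
|\langle\nu_j,\varphi\rangle|=\Bigl|\int Z\nu_j\,d(P_S\sigma_\varphi)\Bigr|\le Cr.
\]
Hence $|\langle\mu_1-\mu_0,\varphi\rangle|\le Cr$, with $C$ independent of $D$.
Also $|\langle\wgp(B)-\mu_1,\varphi\rangle|\le Cr$, since $\varphi$ is Lipschitz on the ball.
Let $D$ tend to $A$ and use \eqref{eq:so}.
\end{proof}

\section{Proof of optimality}
\label{sec:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Identify $\mathbb C\times\bR$ with $\bR^3$ by the linear isometry
\[
(z,h)\mapsto\Bigl(\sqrt{\tfrac23}\operatorname{Re}\bigl(ze^{4\pi ij/3}\bigr)+\tfrac h{\sqrt3}\Bigr)_{j=0,1,2}.
\]
The function $\varphi$ of part (2) becomes $h$. Put
\[
\gamma_{\delta,\varepsilon}(t)=(e^{2it}+\delta e^{-it},\ \varepsilon\cos3t).
\]
Then $A=E(\mathbf s)$ is the image of $\gamma_{0,\varepsilon}$, and $E(\hat{\mathbf s})$ tends to the image $B$ of $\gamma_{\delta,\varepsilon}$ as $f\to\infty$.
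By Corollary \ref{cor:continuity} and \eqref{eq:so}, it suffices to prove the lower bounds with $B$ in place of $E(\hat{\mathbf s})$.

\smallskip\noindent\textbf{Potential of the circle.}
Let $\lambda$ be the uniform probability measure on $[0,2\pi]$, and write $\nu^{\delta,\varepsilon}=(\gamma_{\delta,\varepsilon})_*\nu$ for a signed measure $\nu$ on $[0,2\pi]$.
Then $\omega=\lambda^{0,0}$ is uniform on the unit circle.
It gives mass at most $Ct$ to each ball of radius $t$, so
\begin{equation}\label{eq:log}
\int\frac{d\omega(y)}{|x-y|+t}\le C\log(1/t)\qquad(x\in\bR^3,\ 0<t\le\tfrac12).
\end{equation}
The potential $V=Z\omega$ equals $V_0=\|\omega\|_{\cW}^2$ on the circle, whose magnitude is therefore $1/V_0$.
Since $\omega$ has no atoms, dominated convergence shows that $V$ is $C^1$ on $\bR^3$.
By symmetry, $\nabla V(x)=-\beta x$ on the circle, where
\[
\beta=\int e^{-|x-y|}\frac{1-x\cdot y}{|x-y|}\,d\omega(y)>0.
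\]
The real inner product of $e^{2it}$ and $e^{-it}$ is $\cos3t$. Thus, uniformly in $t$,
\begin{equation}\label{eq:V1}
V(\gamma_{\delta,0}(t))=V_0-\beta\delta\cos3t+o(\delta).
\end{equation}
From $\sqrt{\rho^2+\varepsilon^2}-\rho\le\varepsilon^2/(\rho+\varepsilon)$ and \eqref{eq:log}, we also get, for $0<\varepsilon\le\frac12$,
\begin{equation}\label{eq:V2}
V(\gamma_{\delta,\varepsilon}(t))\ge V(\gamma_{\delta,0}(t))-C\varepsilon^2\log(1/\varepsilon).
\end{equation}
For every signed measure $\nu$ of total mass one, expanding the square gives
\begin{equation}\label{eq:energy}
\|\nu^{\delta,\varepsilon}\|_{\cW}^2=V_0+2\int(V\circ\gamma_{\delta,\varepsilon}-V_0)\,d\nu+\|\nu^{\delta,\varepsilon}-\omega\|_{\cW}^2.
\end{equation}

\smallskip\noindent\textbf{Trial measures.}
For $a\ge1$, let $\nu_a=(1+a\cos3t)\lambda$, which has total mass one.
The shift $t\mapsto t+\pi$ fixes $\gamma_{0,0}$ and changes the sign of $\cos3t$. Hence $\nu_a^{0,0}=\omega$, and
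\[
\nu_a^{\delta,0}-\omega=\int\bigl(\delta_{\gamma_{\delta,0}(t)}-\delta_{\gamma_{0,0}(t)}\bigr)\,d\nu_a(t).
\]
If $|x'-x|\le\delta$ and $|y'-y|\le\delta$, then
\[
|\langle\delta_{x'}-\delta_x,\delta_{y'}-\delta_y\rangle_{\cW}|\le\frac{10\,\delta^2}{|x-y|+\delta}.
\]
Indeed, the left side is always at most $2\delta$, which suffices when $|x-y|\le4\delta$.
Otherwise it is at most $\delta^2/(|x-y|-2\delta)$, because the Hessian of $e^{-|z|}$ has operator norm at most $1/|z|$.

By \eqref{eq:log}, it follows that $\|\nu_a^{\delta,0}-\omega\|_{\cW}^2\le C_1a^2\delta^2\log(1/\delta)$ with an absolute constant $C_1$.
Since $\int\cos3t\,d\nu_a=a/2$, equations \eqref{eq:V1} and \eqref{eq:energy} give
\begin{equation}\label{eq:trial}
\|\nu_a^{\delta,0}\|_{\cW}^2\le V_0-(\beta-o(1))\,a\delta+C_1a^2\delta^2\log(1/\delta)
\end{equation}
as $\delta\to0$, uniformly in $a\ge1$.

\smallskip\noindent\textbf{Part (1).}
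Take $a=\beta/(2C_1\delta\log(1/\delta))$, which exceeds $1$ for small $\delta$.
Then \eqref{eq:trial} gives $\|\nu_a^{\delta,0}\|_{\cW}^2\le V_0-c/\log(1/\delta)$.
Since $\langle\nu_a^{\delta,0},\wg(B)\rangle_{\cW}=1$, Cauchy--Schwarz yields
\[
\magn(B)\ge\|\nu_a^{\delta,0}\|_{\cW}^{-2}\ge\frac1{V_0}+\frac c{\log(1/\delta)}=\magn(A)+\frac c{\log(1/\delta)}.
\]

\smallskip\noindent\textbf{Part (2).}
Lift $\wgp(B)/\magnp(B)$ along a Borel right inverse of $\gamma_{\delta,\varepsilon}$ to a probability measure $\nu$ on $[0,2\pi]$.
Then $\nu^{\delta,\varepsilon}$ has the least norm among probability measures on $B$.
The measure $\nu_1$ is a probability measure, and discarding the coordinate $h$ does not increase distances. By \eqref{eq:trial},
\[
\|\nu^{\delta,\varepsilon}\|_{\cW}^2\le\|\nu_1^{\delta,\varepsilon}\|_{\cW}^2\le\|\nu_1^{\delta,0}\|_{\cW}^2\le V_0-\beta\delta+o(\delta).
\]
For fixed $c_1$ and small $\delta$ we have $\varepsilon^2\log(1/\varepsilon)\le c_1^2\delta$.
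Thus \eqref{eq:V1}--\eqref{eq:energy} give, with an absolute constant $C_2$,
\[
\|\nu^{\delta,\varepsilon}\|_{\cW}^2\ge V_0-2\beta\delta\int\cos3t\,d\nu-C_2c_1^2\delta-o(\delta).
\]
Fix $c_1$ with $C_2c_1^2\le\beta/4$.
Comparing the two bounds, we find $\int\cos3t\,d\nu\ge\frac14$ for small $\delta$. Hence
\[
\langle\wgp(B),\varphi\rangle=\magnp(B)\,\varepsilon\int\cos3t\,d\nu\ge\varepsilon/4.
\]
On the other hand, $A$ is invariant under $h\mapsto-h$, and so is $\wgp(A)$ by uniqueness.
Therefore $\langle\wgp(A),\varphi\rangle=0$, which proves (2).
\end{proof}

\end{document}
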